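\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf E}
\newcommand{\pd}{\mathit{pd}}
\newcommand{\ex}{\mathit{ex}}

\title{\bf Randomized Favorite-Candidate Voting with Known Candidate Locations: Asymptotically Tight Distortion for Every Committee Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voters and $m$ candidates lie in a metric space. The candidates' locations are known, and each voter names only a nearest candidate. A mechanism elects $k$ winners, and the social cost is the total distance from the voters to their nearest winners. Chen, Li and Wang proved that the optimal distortion of randomized mechanisms is $3-\frac2m$ when $k=m-1$, and placed it between $2$ and $3$ for general $k$.

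We prove that it is $3-\Theta\big(\frac1{k(m-k)}\big)$ for all $1\le k\le m-1$, and that it equals $3-\frac{6+o(1)}{k(m-k)}$ when both $k$ and $m-k$ tend to infinity. One mechanism attains these bounds, as well as the exact value $3-\frac2m$ at $k=1$ and $k=m-1$. It runs in polynomial time when $k$ or $m-k$ is fixed. We do not require strategy-proofness.
\end{abstract}

\section{Introduction}

A city that plans to open $k$ libraries at $m$ possible sites knows where the sites are, but it may learn no more from a resident than the site she likes best. This is a committee election in a metric space, and a rule that works from such ballots is a \emph{single-candidate vote (scv) mechanism} \cite{FFG}. Its quality is measured by its \emph{distortion} \cite{PR,ABP}: the largest factor, over all voter locations that agree with the ballots, by which its expected social cost exceeds the optimum.

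The best deterministic distortion is $3$ for every $k$ \cite{AZ,CLW}. The main theorem of Chen, Li and Wang \cite{CLW} shows that randomization lowers this to exactly $3-\frac2m$ when a single candidate is eliminated, that is, when $k=m-1$. For general $k$ they give a randomized lower bound of $2$ and no upper bound below $3$. This paper determines how much randomization gains for general $k$.

\medskip\noindent\textbf{Our Contributions.}

Let $t=m-k$ be the number of losers, and let $D(m,k)$ be the optimal distortion of randomized scv mechanisms for the social cost in general metric spaces, with known candidate locations. In Section~\ref{sec:cost} we prove that, for all $1\le k\le m-1$,
\[
3-\frac{10}{(k+2)t}\ \le\ D(m,k)\ \le\ 3-\frac{2}{\min\{\binom mk,\ (k+2)t+1\}}.
\]
At $k=m-1$ the upper bound is that of \cite{CLW}. Applying their argument to all committees gives only the term $\binom mk$, which can be exponential in $m$. The lower bound shows that the formula $3-\frac2m$ does not extend to all committee sizes.

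Section~\ref{sec:sharp} determines the leading constant:
\[
D(m,k)=3-\frac{6+o(1)}{kt}\qquad\text{as }\min\{k,t\}\to\infty,
\]
whatever the relative sizes of $k$ and $t$. For instance, electing half of the candidates has optimal distortion $3-(24+o(1))/m^2$. Table~\ref{tab} collects the bounds.

\begin{table}[htbp]
\centering
\caption{Lower bounds (LB) and upper bounds (UB) on $D(m,k)$}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|c|c|c|}
\hline
Range & Earlier work & This paper\\
\hline
$k\in\{1,m-1\}$ & $3-\frac2m$ \cite{CLW,GAX,Kempe,GHS} & recovered (Prop.~\ref{prop:easy}, Thm.~\ref{thm:all})\\
\hline
all $k$ & LB: $2$, UB: $3$ \cite{AZ,CLW} & $3-\Theta(\frac1{kt})$ (Thm.~\ref{thm:all})\\
\hline
$k,t\to\infty$ & LB: $2$, UB: $3$ \cite{AZ,CLW} & $3-\frac{6+o(1)}{kt}$ (Thm.~\ref{thm:sharp})\\
\hline
\end{tabular}
\end{table}

All these upper bounds are attained by one mechanism. It solves a linear program whose size is polynomial when $k$ or $t$ is fixed. The mechanism of \cite{CLW} is also strategy-proof. We make no such claim, and the property cannot be kept in general: already for $k=2$ and $m=4$, strategy-proof scv mechanisms have unbounded distortion \cite{RW}.

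In Section~\ref{sec:con} we show that if the voters submit full rankings, with the candidates' locations still known, then the optimal distortion is $3-\Theta(\frac1k)$.

\medskip\noindent\textbf{Related Work.}

Anshelevich, Bhardwaj and Postl \cite{ABP} introduced metric distortion. For a single winner and top-choice ballots, Gross, Anshelevich and Xia \cite{GAX} proved the randomized lower bound $3-\frac2m$. Kempe \cite{Kempe} and Gkatzelis, Halpern and Shah \cite{GHS} matched it without using the candidates' locations. For a single winner and full rankings, Charikar et al.\ \cite{CRWW} obtained a constant below $3$, which has since been reduced to $2.1248$ \cite{Cai}. For $k\ge2$ and the cost studied here, rankings alone do not give constant distortion \cite{CSV}.

Anshelevich and Zhu \cite{AZ} showed that known candidate locations give deterministic distortion $3$ for a broad class of problems that includes ours, and they left randomized algorithms to future work. The closest work is \cite{CLW}, whose model and projection distance we use. Two tools in our proofs are borrowed. We let a lottery play against an independent copy of itself, as in the analysis of maximal lotteries \cite{CRWW}. We also group the voters by the filtering technique known from $k$-median rounding \cite{LV,CGTS}.

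\section{Model}

Let $\Omega=(S,d)$ be a metric space, and write $d(x,U)=\min_{u\in U}d(x,u)$. There is a set $M\subseteq S$ of $m$ candidates and a set $N=\{1,\dots,n\}$ of voters. Voter $i$ has a private location $x_i\in S$ and casts a vote $a_i\in M$. An \emph{election} is a triple $\Gamma=(\Omega,M,\mathbf a)$. A location profile $\mathbf x$ is \emph{consistent} with $\Gamma$ if $d(x_i,a_i)=d(x_i,M)$ for all $i$.

Fix $1\le k\le m-1$ and put $t=m-k$. A \emph{committee} is a $k$-element subset of $M$. A randomized scv mechanism maps each election to a lottery over committees.

\medskip\textbf{The social cost objective.} Let $SC(U,\mathbf x)=\sum_i d(x_i,U)$, and let $OPT(\mathbf x)$ be its minimum over committees $U$. A mechanism has distortion at most $r$ if its output $U$ satisfies $\E[SC(U,\mathbf x)]\le r\cdot OPT(\mathbf x)$ for every election and every consistent $\mathbf x$. We write $D(m,k)$ for the infimum of the achievable values of $r$.

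The \emph{projection distance} of a nonempty set $U\subseteq M$ is $\pd(U)=\sum_i d(a_i,U)$. We write $z^+=\max\{z,0\}$.

\section{A Mechanism for Minimum Social Cost}\label{sec:cost}

We start with lower bounds, and then give a mechanism whose gain over $3$ matches them up to a constant factor.

\subsection{Lower Bounds}

Each proof fixes an election and draws a consistent profile at random. If $OPT\le c$ always, and every committee has expected social cost at least $rc$, then every randomized mechanism has distortion at least $r$. All metrics are shortest-path metrics of graphs, with unit edges unless stated otherwise.

The first proposition pads the single-loser instance of \cite{CLW} and the single-winner instance of \cite{GAX}.

\begin{proposition}\label{prop:easy}
We have $D(m,k)\ge3-\frac2{k+1}$ and $D(m,k)\ge3-\frac2{t+1}$. The first bound holds even if the voters submit full rankings.
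\end{proposition}

\begin{proof}
Let the candidates be the leaves of a star, and let $k+1$ voters vote for distinct leaves. Place one uniformly random voter at the center and the others at their votes. Any rankings with these top choices are consistent, and $OPT=1$. Every committee misses the vote of some voter. Its cost is at least $1$ if that voter is at the center, and at least $3$ otherwise. This gives the first bound.

Next, take a complete graph on $t+1$ candidates and subdivide every edge once. Attach $k-1$ further candidates by edges of length $3t$. Give each candidate one vote. Draw $y$ uniformly from the first $t+1$ candidates. For each other candidate $a$ among them, place its voter at the vertex between $a$ and $y$. The remaining voters are at their votes, so $OPT\le t$. A committee that misses an attached candidate costs at least $3t$. Any other committee contains exactly one of the first $t+1$ candidates. It costs $t$ if that candidate is $y$, and $3t$ otherwise. This gives the second bound.
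\end{proof}

Neither bound exceeds $3-\frac2m$. In the next instance, a mechanism gains only if it guesses both a displaced voter and the candidate toward which she has moved.

\begin{proposition}\label{prop:bip}
If $k\ge4$ and $t\ge5$, then $D(m,k)\ge3-\frac{6}{(k+2)(t-2)}$.
\end{proposition}

\begin{proof}
Split $M$ into a set $A$ of size $k+2$ and a set $B$ of size $b=t-2\ge3$. Take the complete bipartite graph between $A$ and $B$ and subdivide every edge once. Each candidate in $A$ receives one vote, and there are no other votes.

Draw a triple $T\subseteq A$ and a candidate $y\in B$ uniformly and independently. For $a\in T$, place the voter of $a$ at the vertex between $a$ and $y$. She is at distance $1$ from $a$ and $y$, and at distance $3$ from every other candidate. The other voters are at their votes. The committee $(A\setminus T)\cup\{y\}$ shows that $OPT\le3$.

Put $p=\frac3{k+2}\le\frac12$. A committee with $j$ members in $B$ omits $j+2$ members of $A$. A voter whose vote is elected has expected cost $p$. If $j=0$, each of the other two voters has expected cost $4(1-p)+3p=p+(4-2p)$, so the total is $3+2(4-2p)\ge9$. If $j\ge1$, each of the other voters has expected cost
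\[
2(1-p)+p(3-2j/b)=p+2(1-pj/b).
\]
The total is then $3+2\varphi(j)$, where $\varphi(j)=(j+2)(1-pj/b)$ is concave. For $b=3$ we have $\varphi(b)=5-5p\ge3-p=\varphi(1)$, and for $b\ge4$ we have $\varphi(b)\ge3\ge\varphi(1)$. Thus every committee has expected cost at least $3+2\varphi(1)=9-6p/b$. Dividing by $3$ proves the claim.
\end{proof}

For example, $D(13,4)\ge3-\frac17>3-\frac2{13}$.

\subsection{Min-Excess Mechanism}

A \emph{scenario} is a pair $(W,\sigma)$ consisting of a committee $W$ and a map $\sigma:N\to W$. It is a guess at the optimal committee and at the member who serves each voter. Its \emph{cost}, and the \emph{excess} of a set $U$ against it, are
\[
c(\sigma)=\sum_i d(a_i,\sigma(i)),\qquad
\ex(U,\sigma)=\sum_i\min\{d(a_i,U),\,d(\sigma(i),U)\}.
\]
Note that $c(\sigma)\ge\pd(W)$, $\ex(U,\sigma)\le\pd(U)$ and $\ex(W,\sigma)=0$.

\begin{lemma}\label{lem:red}
Let $\rho\ge0$, and suppose that a lottery $P$ over committees satisfies
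\begin{equation}\label{eq:lp}
\E_{U\sim P}[\ex(U,\sigma)]\le\rho\,c(\sigma)\quad\text{for every scenario }(W,\sigma).
\end{equation}
Then $\E_{U\sim P}[SC(U,\mathbf x)]\le(1+2\rho)OPT(\mathbf x)$ for every consistent $\mathbf x$.
\end{lemma}

\begin{proof}
Let $W$ be optimal for $\mathbf x$, and let $\sigma(i)$ be a member of $W$ nearest to $x_i$. Both $a_i$ and $\sigma(i)$ are within distance $d(x_i,W)$ of $x_i$. Hence $SC(U,\mathbf x)\le OPT(\mathbf x)+\ex(U,\sigma)$ and $c(\sigma)\le2\,OPT(\mathbf x)$.
\end{proof}

\noindent\textbf{Mechanism 1} (\textsc{Min-Excess})\textbf{.} Find a lottery $P$ that satisfies \eqref{eq:lp} with the smallest possible $\rho\ge0$, and draw the committee from $P$.

\medskip
For a fixed $W$, the constraints \eqref{eq:lp} say that
\[
\sum_i\max_{y\in W}\Big(\E_{U\sim P}\big[\min\{d(a_i,U),d(y,U)\}\big]-\rho\,d(a_i,y)\Big)\le0.
\]
With one extra variable for each maximum, we obtain a linear program of size polynomial in $n$ and $\binom mk$.

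To bound its value, consider a random scenario $(W,\sigma)$ and an independent copy $(W',\sigma')$. From now on, primes refer to this copy. Put $r_i=d(a_i,W)$, and define the \emph{saving} and the \emph{overlap} of voter $i$ by
\[
s_i=\E\big[(r_i'-d(\sigma(i),W'))^+\big],\qquad \omega_i=\E\big[\min\{r_i,r_i'\}\big].
\]
Then
\begin{equation}\label{eq:self}
\E[\ex(W',\sigma)]=\E[\pd(W)]-\sum_i s_i.
\end{equation}
The next two lemmas account for the factors $t$ and $k+2$, respectively.

\begin{lemma}\label{lem:t}
For every random scenario and every voter $i$, we have $s_i\ge\omega_i/t$.
\end{lemma}

\begin{proof}
Fix $r\ge0$ such that the event $r_i>r$ has probability $p>0$. On this event $a_i\notin W$. For $y\in M\setminus\{a_i\}$, let $q_y$ and $\pi_y$ be the conditional probabilities of $\sigma(i)=y$ and of $y\in W$. Then $q_y\le\pi_y$, $\sum_yq_y=1$ and $\sum_y(1-\pi_y)=t-1$.

If $\pi_y>0$, then $q_y/\pi_y\le q_y+1-\pi_y$, so these ratios sum to at most $t$. The Cauchy--Schwarz inequality gives $\sum_yq_y\pi_y\ge1/t$. By independence,
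\[
\Pr[r_i'>r,\ \sigma(i)\in W']\ \ge\ \frac{p^2}t\ =\ \frac1t\Pr[\min\{r_i,r_i'\}>r].
\]
Integrate over $r$. The integral of the left side is at most $s_i$.
\end{proof}

\begin{lemma}\label{lem:k}
If $L>0$ and a random committee $W$ always satisfies $\pd(W)\le L$, then
\[
\sum_i\omega_i\ge\frac{(\E[\pd(W)])^2}{(k+2)L}.
\]
\end{lemma}

\begin{proof}
Let $R_i$ be the largest value of $r_i$ on the support. Fix a committee $O$ in the support. For each $y\in O$, choose $W_y$ in the support to maximize $d(y,W_y)$. If $y$ is a member of $O$ nearest to $a_i$, then
\[
R_i\le d(a_i,y)+d(y,W_y)\le2d(a_i,O)+d(a_i,W_y).
\]
Therefore $\sum_iR_i\le2\pd(O)+\sum_{y\in O}\pd(W_y)\le(k+2)L$. Since $r_ir_i'\le R_i\min\{r_i,r_i'\}$, we have $\E[r_i]\le\sqrt{R_i\omega_i}$. Sum over $i$ and apply Cauchy--Schwarz.
\end{proof}

\begin{theorem}\label{thm:all}
For all $1\le k\le m-1$, \textsc{Min-Excess} has distortion at most
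\[
3-\frac2{\min\{\binom mk,\ (k+2)t+1\}},
\]
and no randomized scv mechanism has distortion below $3-\frac{10}{(k+2)t}$.
\end{theorem}

\begin{proof}
Put $\delta=\frac1{(k+2)t+1}$ and $\rho=1-\delta$. Consider the symmetric two-player game whose strategies are the scenarios, and in which playing $(W,\sigma)$ against $(W',\sigma')$ pays $\ex(W',\sigma)-\rho\,c(\sigma)$. Every finite symmetric game has a symmetric mixed equilibrium \cite{Nash}. Draw both scenarios independently from such an equilibrium, and let $v$ be the expected payoff. Against $(W',\sigma')$, every scenario earns at most $v$, and those in the support earn exactly $v$. So if $v\le0$, the distribution of $W'$ satisfies \eqref{eq:lp}.

Suppose that $v>0$, and let $T=\E[\pd(W)]$. By \eqref{eq:self}, $v\le\delta T-\sum_is_i$, so $T>0$. Every fixed scenario $(W_0,\sigma_0)$ in the support satisfies
\[
\rho\,\pd(W_0)\le\rho\,c(\sigma_0)=\E[\ex(W',\sigma_0)]-v\le T.
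\]
Lemmas~\ref{lem:t} and~\ref{lem:k}, with $L=T/\rho$, give $\sum_is_i\ge\frac{\rho T}{(k+2)t}=\delta T$. This contradicts $v>0$.

The term $Q=\binom mk$ comes from the power-proportional lottery of \cite{CLW}. If some committee has projection distance $0$, then choosing it satisfies \eqref{eq:lp} with $\rho=0$. Otherwise let $\alpha_U=1/\pd(U)$, and take $P(U)$ proportional to $\alpha_U^Q$. The AM--GM inequality gives $\alpha_W\alpha_U^{Q-1}\le\frac1Q\alpha_W^Q+\frac{Q-1}Q\alpha_U^Q$. Hence, for every scenario $(W,\sigma)$,
\[
\frac{\E_{U\sim P}[\ex(U,\sigma)]}{c(\sigma)}\le\frac{\sum_{U\ne W}\alpha_W\alpha_U^{Q-1}}{\sum_U\alpha_U^Q}\le1-\frac1Q.
\]
Lemma~\ref{lem:red} now proves the upper bound.

For the lower bound, use $3-\frac2{t+1}$ if $k\le3$, use $3-\frac2{k+1}$ if $k\ge4$ and $t\le4$, and use Proposition~\ref{prop:bip} otherwise.
\end{proof}

\section{The Leading Constant}\label{sec:sharp}

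This section shows that the instance of Proposition~\ref{prop:bip} is asymptotically the worst one.

\begin{theorem}\label{thm:sharp}
For every $\gamma\in(0,3)$ there is a $k_0$ such that \textsc{Min-Excess} has distortion at most $3-\frac{2\gamma}{kt}$ whenever $\min\{k,t\}\ge k_0$. Consequently, $D(m,k)=3-\frac{6+o(1)}{kt}$ as $\min\{k,t\}\to\infty$.
\end{theorem}

The second statement follows from the first and Proposition~\ref{prop:bip}. To prove the first, we merge the voters into about $k$ groups. We show that a hard random scenario divides almost all of its cost equally among two or more groups. Three or more groups give a total saving of about $\frac3{kt}$. Two groups guarantee only about $\frac2{kt}$, and in that case voters lying between the groups supply the rest.

Suppose that the statement fails for some $\gamma$, and put $\delta=\frac\gamma{kt}$. By Lemma~\ref{lem:red}, there is a sequence of elections with $\min\{k,t\}\to\infty$ in which no lottery satisfies \eqref{eq:lp} with $\rho=1-\delta$. All asymptotic notation refers to this sequence and is uniform over voters, candidates and random outcomes. All claims are made for sufficiently late terms of the sequence.

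By the minimax theorem, each of these elections has a random scenario $(W,\sigma)$ such that $\E[\ex(U,\sigma)]>(1-\delta)\E[c(\sigma)]$ for every committee $U$. In particular, every committee has positive projection distance, so we may rescale the metric to make $\E[c(\sigma)]=1$. Shrinking a set cannot reduce its excess, so
\begin{equation}\label{eq:hard}
\pd(U)\ge\E[\ex(U,\sigma)]\ge1-\delta\qquad\text{for all }U\subseteq M\text{ with }1\le|U|\le k.
\end{equation}
Taking $U=W'$ and using \eqref{eq:self} and Lemma~\ref{lem:t}, we get
\begin{equation}\label{eq:budget}
\sum_is_i\le\delta,\qquad\sum_i\omega_i\le\frac\gamma k.
\end{equation}
After passing to a subsequence, the smallest projection distance of a set of $k+1$ candidates either is bounded away from $0$ (\emph{Case A}) or tends to $0$ (\emph{Case B}).

\subsection{Grouping the Voters}

Let $\eta=k^{-1/4}$. For $y\in M$, let $h(y)$ be the least $r\ge0$ with $\Pr[d(y,W)>r]\le\eta$. The function $h$ is $1$-Lipschitz. Also $\omega_i\ge\eta^2h(a_i)$, so $\sum_ih(a_i)=o(1)$ by \eqref{eq:budget}.

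We define a set $G\subseteq M$. In Case B, let $G$ be a set of $k+1$ candidates with the smallest projection distance. In Case A, give each vote $a_i$ the closed ball of radius $h(a_i)$ around it. Scan the votes by increasing radius, and put a vote into $G$ if its ball is disjoint from the balls chosen so far. Each chosen ball meets $W$ with probability at least $1-\eta$, so $|G|\le k/(1-\eta)$. Each $a_i$ is within distance $2h(a_i)$ of $G$. In both cases,
\[
K:=|G|\le k+O(\eta k),\qquad\beta:=\pd(G)=o(1).
\]

Put $d_i=d(a_i,G)$, and assign each voter $i$ to a point of $G$ nearest to $a_i$. We call the points of $G$ \emph{groups}. Let $N_g$ be the set of voters assigned to $g$, and put $n_g=|N_g|$ and $\beta_g=\sum_{i\in N_g}d_i$. No $N_g$ is empty; in Case B this follows from \eqref{eq:hard}. The Lipschitz property gives
\begin{equation}\label{eq:h}
\sum_gn_gh(g)\le\beta+\sum_ih(a_i)=o(1).
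\end{equation}

For $\theta>0$, let $Y_g(\theta)=\min\{\theta,(n_gd(g,W)-\beta_g)^+\}$. The triangle inequality gives $Y_gY_g'/\theta\le\min\{Y_g,Y_g'\}\le\sum_{i\in N_g}\min\{r_i,r_i'\}$. By \eqref{eq:budget} and Cauchy--Schwarz,
\begin{equation}\label{eq:Y}
\sum_g\E[Y_g(\theta)]\le\sqrt{\theta\gamma K/k}.
\end{equation}

We use two small parameters,
\[
\zeta=(\beta+\eta+1/t)^{1/2},\qquad\kappa=1/\ln(1/\zeta).
\]
Both tend to $0$. Each of $\zeta,\beta,\eta,1/k,1/t$ is $o(\kappa^C)$ for every fixed $C$. By \eqref{eq:hard},
\begin{equation}\label{eq:opt}
\sum_gn_gd(g,U)\ge1-\delta-\beta\ge1-\zeta\qquad\text{whenever }1\le|U|\le k.
\end{equation}

For every group $g$, independently draw a uniform representative $i_g\in N_g$, and set $\tau(g)=\sigma(i_g)$. An \emph{outcome} consists of the scenario and the representatives, and it \emph{uses} the pairs $(g,\tau(g))$. A pair $(g,y)\in G\times M$ has \emph{length} $d(g,y)$ and \emph{weight} $w(g,y)=n_gd(g,y)$. An outcome is \emph{good} if
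\[
c(\sigma)\le1+\frac\zeta k,\qquad\sum_gn_gd_{i_g}\le\zeta,\qquad\sum_gw(g,\tau(g))\le1+\zeta.
\]
These three quantities are always at least $1-\delta$, $0$ and $1-\delta-\beta$, and their means are at most $1$, $\beta$ and $1+\beta$. By Markov's inequality, the outcome is good with probability $1-O(\zeta)$. In a good outcome, \eqref{eq:opt} shows that the nonnegative differences $w(g,\tau(g))-n_gd(g,W)$ sum to at most $2\zeta$.

Call a voter $i\in N_g$ \emph{central} if $n_gd_i\le\zeta$. In a good outcome all representatives are central. Averaging over the representatives, we obtain
\begin{equation}\label{eq:group}
\delta\ \ge\sum_{i\text{ central}}s_i\ \ge\ \sum_g\E\Big[\mathbf 1_{\text{both good}}\,\big(w(g,\tau'(g))-n_gd(\tau(g),W')-3\zeta\big)^+\Big].
\end{equation}
Let $q(g,y)=\Pr[\text{the outcome is good and }\tau(g)=y]$. Keeping only the events $\tau(g)=\tau'(g)$ in \eqref{eq:group} gives
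\begin{equation}\label{eq:coll}
\delta\ \ge\sum_{i\text{ central}}s_i\ \ge\ \sum_{g,y}q(g,y)^2\,(w(g,y)-3\zeta)^+.
\end{equation}

\subsection{The Structure of Typical Outcomes}

The \emph{mass} of a set of pairs is the sum of $q(g,y)w(g,y)$ over the set. An \emph{edge} is a pair with $q(g,y)>0$ and $w(g,y)\ge\kappa$. Every edge has weight at most $2$.

\begin{lemma}\label{lem:reg}
There is a set of edges, called \emph{regular}, such that all other pairs have total mass $o(1)$ and the following hold.
\begin{enumerate}
\item[(i)] For each $g$, the values $q(g,y)$ of the regular edges at $g$ sum to at most $\frac2{\kappa k}$.
\item[(ii)] If $(g,y)$ is regular, then some group $u\ne g$ has $d(u,y)\le d(g,y)$, and at least $\kappa^2k$ groups $u\ne g$ have $w(u,y)\le w(g,y)$.
\item[(iii)] If $(g,y)$ is regular, then $d(g,y)\le(1+\kappa)h(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a good outcome, the used pairs of weight below $\kappa$ have total weight at most $\sum_gY_g(\kappa)+\beta+2\zeta$. By \eqref{eq:Y}, the pairs that are not edges have mass $o(1)$. Together with \eqref{eq:opt}, this shows that with probability $1-o(1)$ the outcome is good and uses an edge. We now delete edges in five steps, losing mass $o(1)$ in each.

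\emph{Step 1.} Delete the edges with $q>\frac1{\kappa kt}$. By \eqref{eq:coll}, their mass is $O(\kappa)$. From now on, deleting $O(\kappa^2kt)$ edges loses mass $O(\kappa)$.

\emph{Step 2.} Let $A_g$ be the event that the outcome is good and $w(g,\tau(g))\ge\kappa$. Delete the edges $(g,y)$ with $\Pr[n_gd(y,W)\le\kappa/2\mid A_g]\ge\frac12$. Let $z_g\le\Pr[A_g]$ be the sum of $q$ over these edges at $g$. The term of $g$ in \eqref{eq:group} is at least $z_g\cdot\frac{z_g}2\cdot\frac\kappa3$. Hence $\sum_gz_g=O(\sqrt{K\delta/\kappa})=O((\kappa t)^{-1/2})$, and the mass lost is $o(1)$.

\emph{Step 3.} Delete the edges $(g,y)$ with $\Pr[y\in W]>\frac12$. To count them, fix $g$ and let $J$ be the set of their endpoints $y$. Draw one outcome conditioned on being good and using an edge. Independently, draw a primed outcome conditioned on $A_g$. By Step 2, each $y\in J$ has probability at least $\frac15$ of satisfying
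\[
y\in W\quad\text{and}\quad n_gd(y,W')>\kappa/2.
\]
Fix two outcomes for which this holds on a set $J_0\subseteq J$ with $|J_0|\ge|J|/5$.

Suppose that $|J_0|\ge2$. For $y\in J_0$, put $\nu_y=\sum_{u:\tau(u)=y}n_u$. Any two points of $J$ are within distance $4/n_g$. Remove $y$ from $W$, send its groups to another point of $J_0$, and elect instead the group of some used edge. By \eqref{eq:opt}, $1-\zeta\le1+\zeta+4\nu_y/n_g-\kappa$, so $\nu_y\ge\kappa n_g/5$. The triangle inequality now gives
\[
|J_0|\frac{\kappa^2}{10}\le\sum_{y\in J_0}\nu_y\,d(y,W')\le\sum_un_u\big(d(u,\tau(u))+d(u,W')\big)\le2+2\zeta.
\]
Thus $|J|=O(\kappa^{-2})$ in any case, and this step deletes $O(k\kappa^{-2})=o(\kappa^2kt)$ edges. Since $\sum_y\Pr[y\notin W]=t$, the remaining edges have at most $2t$ endpoints $y$. With Step 1, this proves (i).

\emph{Step 4.} Delete the edges with $q<\frac\kappa{kt}$. There are at most $2Kt$ of them, so their mass is $O(\kappa)$. Next, at each $g$, delete the $\lceil\kappa^2t\rceil$ longest remaining edges. (Here and below, delete all edges if there are fewer than required.) Every edge $(g,y)$ left at this point satisfies
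\begin{equation}\label{eq:long}
q(g,y)\ge\frac\kappa{kt},\qquad\Pr[\text{good and }d(g,\tau(g))\ge d(g,y)]\ge\frac{\kappa^3}k.
\end{equation}
Among these edges, delete at each $y$ the $\lceil\kappa^2k\rceil$ longest, the $\lceil\kappa^2k\rceil$ of least weight, and one shortest. The last two rounds delete $O(\kappa^2kt)$ edges, and they ensure (ii).

\emph{Step 5.} Delete the remaining edges that violate (iii). Let $y$ be the endpoint of such an edge. By Step 4, at least $\kappa^2k$ edges $(u,y)$ satisfy \eqref{eq:long} and $d(u,y)>(1+\kappa)h(y)$. For each of them, let $B_u$ be the event that the primed outcome is good and $d(u,\tau'(u))\ge d(u,y)$. At most $2/\kappa$ of these events hold at once. Therefore
\[
\sum_u\Pr[B_u\text{ and }d(y,W')\le h(y)]\ge\kappa^5-\frac{2\eta}\kappa\ge\frac{\kappa^5}2.
\]
Suppose that the event in the $u$-th summand holds, and that the unprimed outcome is good with $\tau(u)=y$. Then the integrand for $u$ in \eqref{eq:group} is at least $\frac{\kappa^2}{1+\kappa}-3\zeta\ge\kappa^2/2$. So $y$ contributes at least $\frac{\kappa^8}{4kt}$ to \eqref{eq:group}, and the contributions of different $y$ add up. Hence there are $O(\kappa^{-8})$ such $y$, and this step deletes $O(k\kappa^{-8})=o(\kappa^2kt)$ edges.
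\end{proof}

By Markov's inequality, there is a sequence $\varepsilon=o(1)$ such that, with probability $1-o(1)$, the outcome is good and its used pairs other than regular edges have total weight at most $\varepsilon$. Call such outcomes \emph{typical}. By \eqref{eq:opt}, a typical outcome uses a regular edge. Say that a group is \emph{alone} if no other group has the same image under $\tau$.

\begin{lemma}\label{lem:typ}
In a typical outcome, $\tau$ maps $G$ onto $W$, and the group of a used regular edge is never alone. The weights of the used regular edges differ by at most $2\zeta$. There are at least two such edges, and at least three in Case A.
\end{lemma}

\begin{proof}
Let $(g,y)$ be a used regular edge. If some member of $W$ is outside the image of $\tau$, replace it by $g$. If $g$ is alone, replace $y$ by $g$. Either change lowers the total weight by at least $\kappa>2\zeta$, contrary to \eqref{eq:opt}. This proves the first two claims. It follows that at most $2(K-k)=o(\kappa^2k)$ groups are not alone.

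Let $(\bar g,\bar y)$ be another used regular edge. By Lemma~\ref{lem:reg}(ii), some group $u\notin\{g,\bar g\}$ is alone and has $w(u,\bar y)\le w(\bar g,\bar y)$. Replace $\tau(u)$ by $g$ in $W$, and send $u$ to $\bar y$. Then \eqref{eq:opt} gives $w(g,y)\le w(\bar g,\bar y)+2\zeta$.

Finally, suppose that $j$ regular edges are used. Remove $y$ from $W$ and add the groups of these $j$ edges. Send every other group $u$ with $\tau(u)=y$ to $g$. By Lemma~\ref{lem:reg}(iii),
\[
d(u,g)\le d(u,y)+2h(y)\le3d(u,y)+2h(u).
\]
By \eqref{eq:h}, we have found at most $k+j-1$ candidates with projection distance $o(1)$. So $j\ge2$ by \eqref{eq:hard}, and $j\ge3$ in Case A.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp} in Case A]
By Lemma~\ref{lem:typ}, every pair used by a typical outcome has weight at most $\theta=\frac13+3\zeta$. In such an outcome, $\sum_gY_g(\theta)\ge\sum_gn_gd(g,W)-\beta\ge1-o(1)$. Now \eqref{eq:Y} gives $1-o(1)\le\sqrt{\gamma/3}$, which contradicts $\gamma<3$.
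\end{proof}

\subsection{The Case of Two Groups}

We turn to Case B, where $K=k+1$. Put $\Delta_g=d(g,G\setminus\{g\})$. Applying \eqref{eq:opt} to $G\setminus\{g\}$ gives
\begin{equation}\label{eq:sep}
n_g\Delta_g\ge1-\zeta.
\end{equation}
In a typical outcome, exactly two groups $g_1,g_2$ have a common image $y$. We call $\{g_1,g_2\}$ the \emph{couple} and $y$ the \emph{hub}. By Lemma~\ref{lem:typ}, the used regular edges are exactly $(g_1,y)$ and $(g_2,y)$, and each has weight $\frac12+o(1)$. The other used weights are $o(1)$. With \eqref{eq:h} and \eqref{eq:sep}, this gives
\begin{equation}\label{eq:small}
h(g)=o(\Delta_g)\ \text{ for all }g,\qquad d(g,\tau(g))=o(\Delta_g)\ \text{ for }g\notin\{g_1,g_2\}.
\end{equation}

Let $\ell(y)=d(y,G)$, attained at the group $g$. One of $g_1,g_2$ differs from $g$, so Lemma~\ref{lem:reg}(iii) gives $\Delta_g\le2(1+\kappa)h(y)$. Hence $h(y)\le\ell(y)+h(g)=\ell(y)+o(h(y))$. Using (iii) again, we get
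\begin{equation}\label{eq:scale}
d(g_j,y)=(1+o(1))\ell(y),\qquad n_{g_j}\ell(y)=\tfrac12+o(1)\qquad(j=1,2).
\end{equation}
In particular, $y\notin G$.

We add two requirements to the definition of a typical outcome. Each excludes probability $o(1)$.

First, we require $\beta_{g_1}+\beta_{g_2}=o(1/k)$. This is possible by Markov's inequality, since Lemma~\ref{lem:reg}(i) bounds the expectation of this sum over typical outcomes by $\frac{2\beta}{\kappa k}=o(1/k)$.

Second, by \eqref{eq:scale}, the logarithms of $\ell(y)$, $\frac1{2n_{g_1}}$ and $\frac1{2n_{g_2}}$ differ by at most some positive $\xi=o(1)$. A randomly shifted grid of spacing $\sqrt\xi$ separates them with probability at most $\sqrt\xi$. Fixing a suitable shift, we obtain a partition of $(0,\infty)$ into intervals, called \emph{scales}, whose endpoints have ratio $1+o(1)$. We require the three numbers to lie in one scale, which we call the scale of the outcome.

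Let $\mu_I$ be the probability that the outcome is typical and has scale $I$, and put $\lambda=\sum_I\mu_I^2\in(0,1]$. Let $p_g$ be the probability that the outcome is typical and $g$ is in its couple. Then $\sum_gp_g=2-o(1)$ and $p_g\le\frac2{\kappa k}=o(1)$.

\begin{lemma}\label{lem:central}
The savings of the central voters sum to at least $\frac{2-o(1)}{\lambda kt}$.
\end{lemma}

\begin{proof}
Let $K_I$ count the groups $g$ with $\frac1{2n_g}\in I$, and let $F_I$ count the candidates $y\notin G$ with $\ell(y)\in I$. Typical outcomes of scale $I$ use at most $K_IF_I$ different regular edges. These edges have weight $\frac12+o(1)$, and their values of $q$ sum to at least $2\mu_I$. By \eqref{eq:coll} and Cauchy--Schwarz, the central savings are at least $(2-o(1))\sum_I\frac{\mu_I^2}{K_IF_I}$, where the sum is over scales with $\mu_I>0$. H\"older's inequality completes the proof:
\[
1-o(1)=\Big(\sum_I\mu_I\Big)^4\le\sum_I\frac{\mu_I^2}{K_IF_I}\cdot\sum_IK_I\cdot\sum_IF_I\cdot\sum_I\mu_I^2\le(k+1)t\lambda\sum_I\frac{\mu_I^2}{K_IF_I}.\qedhere
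\]
\end{proof}

Let $Z$ be the set of voters $i$ for which at least two groups lie within distance $4d_i$ of $a_i$. By the triangle inequality,
\begin{equation}\label{eq:Z}
\Delta_g\le5\,d(a_i,g)\qquad\text{for all }i\in Z\text{ and }g\in G.
\end{equation}
By \eqref{eq:sep}, no voter in $Z$ is central. Put $\beta_Z=\sum_{i\in Z}d_i$ and $\omega_Z=\sum_{i\in Z}\omega_i$. Call a typical outcome \emph{$i$-typical} if its hub $y$ satisfies $d(a_i,y)\ge(\frac12-\kappa)\ell(y)$.

\begin{lemma}\label{lem:Z}
\begin{enumerate}
\item[(i)] In a typical outcome, every voter $i\notin N_{g_1}\cup N_{g_2}$ with $r_i=d(a_i,y)$ belongs to $Z$.
\item[(ii)] For each $i\in Z$, the outcome is $i$-typical with probability $1-o(1)$. In that case,
\[
r_i\ge(\tfrac12-o(1))\min\{d_i,\ell(y)\}\qquad\text{and}\qquad(\tfrac13-o(1))d_i\le r_i\le6d_i.
\]
\item[(iii)] We have $\beta_Z\le(3+o(1))\omega_Z=O(1/k)$.
\end{enumerate}
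\end{lemma}

\begin{proof}
(i) Let $i\in N_g$. By \eqref{eq:scale}, $d(y,g_1)\le(1+o(1))d(g,y)$, so $\Delta_g\le(2+o(1))d(g,y)$. By \eqref{eq:small}, $r_i\le d_i+o(d(g,y))$. Since $d(g,y)\le d_i+r_i$, we get $d(g,y)\le(2+o(1))d_i$ and $r_i\le(1+o(1))d_i$. Therefore $d(a_i,g_1)\le(3+o(1))d_i$, and both $g$ and $g_1$ are within $4d_i$ of $a_i$.

(ii) Let $z_g$ be the probability that the outcome is typical, is not $i$-typical, and has $g$ in its couple. By symmetry, with probability at least $z_g^2/2$ both outcomes are of this kind and their hubs satisfy $d(g,y)\le d(g,y')$. In that event,
\[
d(y,y')\le(\tfrac12-\kappa)(\ell(y)+\ell(y'))\le(1-2\kappa)d(g,y'),
\]
so the integrand for $g$ in \eqref{eq:group} is at least $2\kappa w(g,y')-3\zeta\ge\kappa/2$. Thus $\sum_gz_g^2\le4\delta/\kappa$, and $\sum_gz_g=O((\kappa t)^{-1/2})=o(1)$.

Now consider an $i$-typical outcome. By \eqref{eq:small} and \eqref{eq:Z}, every member of $W\setminus\{y\}$ is at distance at least $(1-o(1))d_i$ from $a_i$. The hub satisfies $d(a_i,y)\ge(\frac12-\kappa)\ell(y)$, and hence $d_i\le d(a_i,y)+\ell(y)\le(3+o(1))d(a_i,y)$. This proves both lower bounds on $r_i$. Every used weight is at most $\frac12+o(1)$, so \eqref{eq:sep} gives $d(g,\tau(g))\le\Delta_g$ for all $g$. Taking $g$ to be the group of $i$ and using \eqref{eq:Z}, we get $r_i\le6d_i$.

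(iii) By (ii), $\omega_i\ge(\frac13-o(1))d_i$ for all $i\in Z$. Sum over $Z$ and use \eqref{eq:budget}.
\end{proof}

It remains to show that $Z$ has a large overlap. The reason is that dropping one group from $G$ would otherwise give a committee that violates \eqref{eq:hard}.

\begin{lemma}\label{lem:between}
We have $\omega_Z\ge(\lambda-o(1))/k$.
\end{lemma}

\begin{proof}
Fix a typical primed outcome, with couple $\{g_1,g_2\}$ and hub $y'$. Let $Z'$ be the set of voters $i\notin N_{g_1}\cup N_{g_2}$ with $r_i'=d(a_i,y')$. By Lemma~\ref{lem:Z}(i), $Z'\subseteq Z$. Put $H=\frac12(n_{g_1}\Delta_{g_1}+n_{g_2}\Delta_{g_2})$.

We first bound $\pd(W')$ from below. By \eqref{eq:sep} and \eqref{eq:small}, every member of $W'\setminus\{y'\}$ is at distance at least $(1-o(1))/n_{g_j}$ from $g_j$, so $d(g_j,W')=d(g_j,y')$. By Lemma~\ref{lem:reg}(ii), this distance is at least $\Delta_{g_j}/2$. Hence the voters of $N_{g_1}\cup N_{g_2}$ contribute at least $H-o(1/k)$ to $\pd(W')$.

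Compare $W'$ with the set $(W'\setminus\{y'\})\cup\{g_1,g_2\}$. By the choice of $G$, this set has projection distance at least $\beta$. The voters of $N_{g_1}\cup N_{g_2}$ contribute $o(1/k)$ to it. Each $i\in Z'$ contributes at most $(1+o(1))d_i$, by \eqref{eq:small} and \eqref{eq:Z}. Every other voter contributes at most $r_i'$. Since $\beta_Z=O(1/k)$, it follows that
\begin{equation}\label{eq:I}
1+\frac\zeta k\ \ge\ \pd(W')\ \ge\ \beta+H-\sum_{i\in Z'}(d_i-r_i')-o(1/k).
\end{equation}

Next we apply \eqref{eq:hard} to the committee $U_j=G\setminus\{g_j\}$. Write $\E_0$ for the expectation over the unprimed outcome alone, and put
\[
e_i=\min\big\{d_i,\ \max_{j=1,2}d(\sigma(i),U_j)\big\}.
\]
A voter outside $N_{g_j}$ contributes at most $e_i\le d_i$ to $\ex(U_j,\sigma)$. A voter in $N_{g_j}$ contributes at most $d_i+\Delta_{g_j}$. With probability $p_{g_j}$, the unprimed outcome is typical and has $g_j$ in its couple. The other group of that couple then belongs to $U_j$, so by \eqref{eq:scale} the representative of $g_j$ contributes at most $(\frac12+o(1))/n_{g_j}$. The representative is uniform in $N_{g_j}$, so \eqref{eq:sep} shows that the expected contribution of $N_{g_j}$ is at most
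\[
\beta_{g_j}+n_{g_j}\Delta_{g_j}-(\tfrac12-o(1))p_{g_j}.
\]
Averaging \eqref{eq:hard} over $j=1,2$ gives
\begin{equation}\label{eq:II}
1-\delta\le\beta+H-(\tfrac14-o(1))(p_{g_1}+p_{g_2})-\sum_{i\in Z'}(d_i-\E_0[e_i]).
\end{equation}
Since $\delta=o(1/k)$, inequalities \eqref{eq:I} and \eqref{eq:II} yield
\[
(\tfrac14-o(1))(p_{g_1}+p_{g_2})\le\sum_{i\in Z'}(\E_0[e_i]-r_i')+o(1/k).
\]
Integrate this over the typical primed outcomes. The integral of $p_{g_1}+p_{g_2}$ is $\sum_gp_g^2\ge(4-o(1))/k$. Therefore
\begin{equation}\label{eq:III}
\frac{1-o(1)}k\le\sum_{i\in Z}\E\big[\mathbf 1_{\{\text{primed outcome typical},\ i\in Z'\}}\,(e_i-r_i')\big].
\end{equation}

We bound the right side by splitting the event in the $i$-th term into three parts.

\emph{Part 1: one of the outcomes is not $i$-typical, or $\sigma(i)=\tau(g)$ for a group $g$ that lies in the primed couple but not in the unprimed one.} This has probability $o(1)$, by Lemma~\ref{lem:Z}(ii), independence and $\max_gp_g=o(1)$. As $e_i\le d_i$, the total contribution is $o(\beta_Z)=o(1/k)$. In the remaining parts, both outcomes are $i$-typical.

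\emph{Part 2: $\sigma(i)=\tau(g)$ for a group $g$ in neither couple.} By \eqref{eq:small} and \eqref{eq:Z}, $e_i\le d(g,\tau(g))=o(d(a_i,\sigma(i)))$. We have $r_i\le6d_i$. By \eqref{eq:hard}, the nonnegative differences $d(a_i,\sigma(i))-r_i$ have total expectation at most $\delta$. So the total contribution is $o(\beta_Z+\delta)=o(1/k)$.

\emph{Part 3: $\sigma(i)$ is the unprimed hub $y$.} Put $x=\min\{d_i,\ell(y)\}$. By \eqref{eq:scale}, two groups are within $(1+o(1))\ell(y)$ of $y$, so $e_i\le x+o(d_i)$. If the two outcomes have the same scale, then Lemma~\ref{lem:Z}(ii) gives $r_i,r_i'\ge x/2-o(d_i)$, and hence
\[
e_i-r_i'\le\min\{r_i,r_i'\}+o(d_i).
\]
They have different scales with probability at most $1-\lambda$. In that event, $e_i\le d_i$ and $r_i,r_i'\ge d_i/3-o(d_i)$, and hence
\[
e_i-r_i'\le\min\{r_i,r_i'\}+d_i/3+o(d_i).
\]

Substituting the three parts into \eqref{eq:III} and using Lemma~\ref{lem:Z}(iii), we get
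\[
\frac{1-o(1)}k\le\omega_Z+(1-\lambda)\frac{\beta_Z}3\le(2-\lambda)\omega_Z+o(1/k).
\]
The lemma follows because $\frac1{2-\lambda}\ge\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp} in Case B]
No voter in $Z$ is central. By \eqref{eq:budget} and Lemmas~\ref{lem:t}, \ref{lem:central} and~\ref{lem:between},
\[
\gamma\ \ge\ kt\sum_{i\text{ central}}s_i+k\,\omega_Z\ \ge\ \frac{2-o(1)}\lambda+\lambda-o(1)\ \ge\ 3-o(1),
\]
where the last step uses $2/\lambda+\lambda\ge3$ on $(0,1]$. This contradicts $\gamma<3$.
\end{proof}

\section{Concluding Remarks}\label{sec:con}

With known candidate locations and top-choice ballots, the gain from randomization is inversely proportional to the product of the numbers of winners and losers, up to a constant factor. The bounds $3-\frac2m$ for a single winner and for a single loser are the two extreme cases.

\paragraph{Extension.} Chen, Li and Wang \cite{CLW} observed that full rankings do not lower the optimal distortion when $k=m-1$. When there are many losers, rankings multiply the gain over $3$ by a factor of order $t$. (For $k=1$, much better constants than the one below are known \cite{Cai}.)

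\begin{proposition}
Suppose that the candidates' locations are known and that each voter ranks all candidates by distance. For all $1\le k\le m-1$, the optimal randomized distortion lies between $3-\frac2{k+1}$ and $3-\frac2{2k+5}$.
\end{proposition}

\begin{proof}
The lower bound is in Proposition~\ref{prop:easy}. Let $a_i$ be the top choice of voter $i$. Write $W\succ_iU$ if she ranks some member of $W$ strictly above all members of $U$, and put
\[
\Phi(W,U)=\sum_{i:\,W\succ_iU}d(a_i,U).
\]
For every consistent $\mathbf x$, we have $SC(U,\mathbf x)\le SC(W,\mathbf x)+\Phi(W,U)$ and $\pd(W)\le2\,SC(W,\mathbf x)$. Put $\delta=\frac1{2k+5}$ and $\rho=1-\delta$. It suffices to find a random committee $U$ with $\E[\Phi(W,U)]\le\rho\,\pd(W)$ for every committee $W$.

Take a symmetric equilibrium of the game in which playing $W$ against $W'$ pays $\Phi(W,W')-\rho\,\pd(W)$. Let $v$ be its expected payoff and let $T=\E[\pd(W)]$. We need $v\le0$. At most one of $W\succ_iW'$ and $W'\succ_iW$ holds, so symmetry gives $v\le\delta T-\frac12\sum_i\omega_i$. If $v>0$, then $T>0$ and every committee in the support has projection distance at most $T/\rho$, as in Theorem~\ref{thm:all}. Lemma~\ref{lem:k} then gives $\frac12\sum_i\omega_i\ge\frac{\rho T}{2(k+2)}=\delta T$, a contradiction.
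\end{proof}

\paragraph{Future direction.} When $k\ge2$ or $t\ge2$ is fixed, our bounds determine $3-D(m,k)$ only up to a constant factor. The first open cases are $k=2$ and $k=m-2$. It would also be useful to attain our bounds by a lottery with a closed form, as \cite{CLW} do for a single loser.

\end{document}
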